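# Orienteering with Single Time Windows on Directed Cycles via One Minimum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Orienteering Problem with time windows, a walk of limited duration earns the profit of a vertex by visiting it during its window. For directed cycles with one window per vertex, Buchin, Hagedoorn, Li and Rehs gave a $(1+\varepsilon)$-approximation in $n^{\mathcal O(1/\varepsilon)}$ time and asked whether the problem is NP-hard.

We give a shorter proof of a stronger statement. On a directed cycle with $n$ vertices, one window per vertex, and non-negative costs and profits, an optimal walk can be found with $\mathcal O(n^6)$ arithmetic operations. The idea is to account for the profit that is missed. Its minimum turns out to be the minimum weight of a vertex separator in a directed graph with $n^2+n$ nodes. A search in the same graph decides in $\mathcal O(n^4)$ time whether all profits can be collected.

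## 1 Introduction

The *Orienteering Problem* [5] models a traveller who has too little time to see everything and must choose among sites of different value. Opening hours add a further constraint, since a site reached too early forces the traveller to wait or to return later. This choice arises even on a one-way circular route, where there is no choice of direction.

Formally, an instance of the *Orienteering Problem with single time windows* (OP-1TW) consists of a graph with $n$ vertices, a start vertex $s$, a budget $B$ and non-negative edge costs. Each vertex has a non-negative profit and one closed time window. A walk starts at $s$ at time $0$, needs time $c(e)$ to traverse an edge $e$, may wait at vertices, and must end by time $B$. It *collects* a vertex if it is there at some time in the window. The goal is to maximise the total profit of the collected vertices, each counted once. The *covering* version (COP-1TW) asks whether one walk can collect every vertex.

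On general undirected graphs, Bansal et al. [1] gave an $\mathcal O(\log^2 n)$-approximation. Zhao and Xiao [10] recently obtained the ratio $\mathcal O(\sqrt{\log n/\log\log n})$, also for directed graphs, and excluded a constant ratio unless P = NP. By a result of Tsitsiklis [9], the problem is already NP-hard on undirected paths.

Buchin, Hagedoorn, Li and Rehs [2] studied restricted graph classes, with a focus on directed cycles. For these they showed NP-hardness when a vertex may have several windows, and gave an $\mathcal O(n^4)$-time algorithm for the COP-1TW. Their main result for the OP-1TW on directed cycles is a polynomial-time approximation scheme (PTAS) [2, Theorem 10]. Its difficulty is that a long window can be met in several rounds of the cycle but pays only once. They handle this in three steps:

1. A dynamic program optimises a bounded number of rounds simultaneously.
2. A second dynamic program joins such blocks, separating them by rounds without waiting.
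3. An averaging argument bounds the profit lost in those rounds.

They leave the exact complexity open, and we know of no later resolution or simpler proof.

In this paper, we replace all three steps by one minimum cut, which solves the problem exactly (see Table 1). A window can be met many times, but it can be *jumped over* only once. We therefore charge each missed vertex to the first visit after its deadline, and the problem of double counting disappears. The only external result we use is a maximum-flow algorithm.

| Directed cycle, one window per vertex | Buchin et al. [2] | This paper |
|---|---|---|
| OP-1TW, $(1+\varepsilon)$-approximation | $n^{\mathcal O(1/\varepsilon)}$ | $\mathcal O(n^6)$, Cor. 5 |
| OP-1TW, exact | open; FPT in the number of long windows | $\mathcal O(n^6)$, Thm. 4 |
| COP-1TW | $\mathcal O(n^4)$ | $\mathcal O(n^4)$, Cor. 6 |

**Table 1.** Running times for non-negative costs and profits. A window is *long* if its length is at least that of the cycle.

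Several ingredients have precedents. Unrolling the cycle and propagating release times to obtain an earliest schedule both appear in [2]. Möhring et al. [7] use minimum cuts for scheduling with time lags. Our construction was guided by the encoding of ordered variables through thresholds, due to Ishikawa [6] and Schlesinger and Flach [8]. What we add is the observation that the missed profit has the form of a cut, together with a direct proof.

## 2 The Orienteering Problem with Time Windows on a Directed Cycle

Let the cycle be $s=v_0,v_1,\dots,v_{n-1}$. Vertex $v_i$ has profit $\pi_i\ge0$ and window $[r_i,d_i]$, and its outgoing edge has cost $c_i\ge0$. We intersect every window with $[0,B]$. A vertex whose window becomes empty can never be collected, so we give it profit $0$ and window $[0,0]$. Hence we may assume
$$0\le r_i\le d_i\le B\qquad\text{for all } i.$$
Running times count arithmetic operations and comparisons.

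### 2.1 Schedules

We unroll the cycle into *positions* $0,1,2,\dots$. Position $k$ is a *copy* of $v_{k\bmod n}$, and $c_k,\pi_k,r_k,d_k$ denote the data of that vertex. Let $D_k=c_0+\dots+c_{k-1}$ be the distance from position $0$ to position $k$, and let $N=n^2$.

A *schedule* is a sequence of times $T_0,\dots,T_{N-1}$ with $T_0\ge0$ and $T_{k+1}\ge T_k+c_k$. Thus a schedule is non-decreasing and satisfies
$$T_\ell\ge D_\ell\quad\text{and}\quad T_\ell\ge T_p+D_\ell-D_p\qquad\text{for }0\le p\le \ell<N. \tag{1}$$
It *collects* $v_i$ if $r_i\le T_k\le d_i$ for some copy $k<N$ of $v_i$, and *misses* $v_i$ otherwise. Its *loss* is the total profit of the missed vertices.

**Lemma 1.** *A set of vertices can be collected by a walk within the budget if and only if it can be collected by a schedule.*

*Proof.* Given a walk, fix one time of collection for each vertex of the set. Starting from $s$, visit these vertices in the order in which they were collected. Take the shortest route to each one and wait there until its fixed time. We always arrive in time, since the original walk did. Each of the at most $n$ routes has at most $n-1$ edges, so we stay within the positions below $N$. Continue without waiting up to position $N-1$, ignoring the budget. The times at which we leave the positions, with the arrival time at the last one unless we wait there, form the required schedule.

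Conversely, follow a schedule and stop at its last collection. This happens by time $B$, since no deadline exceeds $B$. ∎

It remains to find a schedule of minimum loss.

### 2.2 Separators

We define a directed graph $H$ whose nodes are the positions $0,\dots,N+n-1$. Node $k$ has weight $\pi_k$.

- Node $k$ is a *source* if $k\ge N$ or $D_k>d_k$.
- Node $k$ is a *sink* if $k<n$.
- There is an arc $(k,\ell)$ if $0\le k-n\le\ell$ and
$$r_k+D_\ell-D_{k-n}>d_\ell. \tag{2}$$

These definitions describe how lateness spreads. At a source, we are too late whatever we do. If we are too late at $k$ but want to collect its vertex, we must do so in an earlier round. We then leave position $k-n$ no earlier than $r_k$, and (2) says that this makes us too late at $\ell$. At a sink, there is no earlier round.

A *separator* is a set of nodes that meets every path from a source to a sink. It may contain sources and sinks, and a single node counts as a path. The next two lemmas show that the minimum loss equals the minimum weight of a separator.

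**Lemma 2.** *For every schedule $T$, there is a separator whose weight is the loss of $T$.*

*Proof.* Call a node $k$ *late* if $k\ge N$ or $T_k>d_k$. All sources are late by (1), and in particular every vertex has a late copy. Let $X$ consist of the first late copy of each missed vertex. The weight of $X$ is the loss of $T$.

Consider a late node $k\notin X$. Its vertex has a copy $p<k$ with $T_p\ge r_k$. Indeed, if the vertex is collected, take a copy at which this happens. If it is missed, take its first late copy. In both cases $0\le p\le k-n<N$, so $k$ is not a sink and $T_{k-n}\ge r_k$. For every arc $(k,\ell)$ with $\ell<N$, inequalities (1) and (2) now give
$$T_\ell\;\ge\; r_k+D_\ell-D_{k-n}\;>\;d_\ell .$$
Hence every out-neighbour of $k$ is late.

By induction, a path that starts at a source and avoids $X$ contains only late nodes, none of which is a sink. Thus $X$ is a separator. ∎

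**Lemma 3.** *From a separator $X$, one can compute in $\mathcal O(n^4)$ time a schedule that collects every vertex with no copy in $X$. In particular, its loss is at most the weight of $X$.*

*Proof.* Let $L$ be the set of nodes reachable from a source by a path that avoids $X$. Then $L$ contains no sink. For $0\le\ell<N$, set
$$T_\ell=\max\Big(\{D_\ell\}\cup\{\,r_k+D_\ell-D_{k-n}\;:\;k\in L,\ k-n\le\ell\,\}\Big). \tag{3}$$
Adding $c_\ell$ to any term in the maximum for $T_\ell$ gives a term in the maximum for $T_{\ell+1}$. Hence $T$ is a schedule. Both $L$ and $T$ can be computed in $\mathcal O(N^2)=\mathcal O(n^4)$ time.

Let $v_i$ have no copy in $X$. Its last copy $N+i$ is a source and so lies in $L$. Its first copy $i$ is a sink and so does not. Therefore $v_i$ has a copy $\ell<N$ with $\ell\notin L$ and $\ell+n\in L$.

The term $k=\ell+n$ in (3) gives $T_\ell\ge r_\ell$. Since $\ell\notin L\cup X$, node $\ell$ is neither a source nor an out-neighbour of a node in $L$. This says exactly that every term in (3) is at most $d_\ell$. Thus $r_\ell\le T_\ell\le d_\ell$, and $v_i$ is collected. ∎

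To find a separator of minimum weight, we use the following result: a maximum flow, and with it a minimum cut, in a directed network with $m$ nodes and non-negative capacities can be computed in $\mathcal O(m^3)$ time [4].

**Theorem 4.** *On a directed cycle with $n$ vertices, non-negative edge costs and profits, and one time window per vertex, an optimal walk for the OP-1TW can be computed in $\mathcal O(n^6)$ time.*

*Proof.* By Lemmas 1–3, it suffices to find a separator of minimum weight. We apply the standard node splitting [3]. Replace each node $k$ of $H$ by an arc $(k^-,k^+)$ of capacity $\pi_k$. Add two terminals $\sigma,\tau$ and the following arcs, each with a capacity exceeding the total weight of $H$:

- $(k^+,\ell^-)$ for each arc $(k,\ell)$ of $H$,
- $(\sigma,k^-)$ for each source $k$,
- $(k^+,\tau)$ for each sink $k$.

Deleting the arcs $(k^-,k^+)$ with $k\in X$ destroys all paths from $\sigma$ to $\tau$ if and only if $X$ is a separator. The set of all nodes is a separator, so a minimum cut contains no arc of the three added kinds. It therefore gives a separator of minimum weight. The network has $\mathcal O(n^2)$ nodes, so we can build it and compute the cut in $\mathcal O(n^6)$ time. ∎

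The algorithm only adds, subtracts and compares numbers, and it takes polynomial time in the bit model for rational input. If visits must take place at integer times, as in [2], first round costs and release times up, and deadlines and the budget down. All times in (3) are then integers.

An optimal walk is a $(1+\varepsilon)$-approximation for every $\varepsilon$, so we obtain [2, Theorem 10] with a running time independent of $\varepsilon$.

**Corollary 5.** *For every $\varepsilon>0$, the OP-1TW on a directed cycle with non-negative edge costs and profits admits a $(1+\varepsilon)$-approximation in $\mathcal O(n^6)$ time.*

The result for the covering problem [2, Theorem 4] follows without computing a flow.

**Corollary 6.** *The COP-1TW on a directed cycle with non-negative edge costs can be decided in $\mathcal O(n^4)$ time.*

*Proof.* Reject if some window is disjoint from $[0,B]$. Otherwise set all profits to $1$. By Lemmas 1–3, all vertices can be collected if and only if the empty set is a separator. A graph search in $H$ tests this in $\mathcal O(n^4)$ time. ∎

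## 3 Conclusion and Open Problems

On a directed cycle with one window per vertex, the least profit that a walk must give up is the value of a minimum cut. This yields the approximation scheme and the covering algorithm of [2], and it shows that the optimisation problem is in P. The single window is used in Lemma 2, where passing one deadline rules out every later collection of that vertex. With several windows per vertex this fails, and the problem is NP-hard [2].

We have not optimised the running time. When all windows are shorter than the cycle, the $\mathcal O(n^2\log n)$-time algorithm of [2] remains faster. Can that bound be reached for windows of arbitrary length? Our proof also relies on the order of the positions being fixed, so that only the waiting times are chosen. It would be interesting to know whether a similar cut formulation exists for directed graphs with limited branching.
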